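# Optimal Linear Sketches for Group Energies on Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stream-monitoring applications often need the energy (squared $L_2$ norm) of a group of coordinates of a vector $w$. The Group-Count Sketch of Cormode, Garofalakis and Sacharidis estimates it within $\epsilon\|w\|^2$, with failure probability $\delta$, using $O(\epsilon^{-3}\log\frac1\delta)$ counters for each level of a hierarchy of groups. We ask how many counters are needed when the permitted error depends on how heavy the group is.

Suppose a group holding a fraction $x$ of the energy must be estimated within $\Delta(x)\|w\|^2$, where $\Delta$ is nondecreasing and $0<\Delta(x)\le\max\{\Delta(0),x/100\}\le 1/100$. We determine the optimal size of a real linear sketch, up to absolute constants, in two settings. For a partition into sufficiently many, sufficiently large, equal groups, it is $\Theta\big(\log\frac1\delta\int_0^1dx/\Delta(x)^2\big)$. For all dyadic ranges of a sufficiently large domain of size $N$, with random bits free of charge, it is $\Theta\big(\log\frac1\delta\,\log N\,\sup_x x/\Delta(x)^2\big)$.

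In particular, at constant failure probability, estimating the norm of a group within $\epsilon\|w\|$ takes $\Theta(\epsilon^{-2}\log\frac1\epsilon)$ counters, more than for a single coordinate or for the whole vector. Yet all $\log N$ levels of the dyadic hierarchy together take only $\Theta(\epsilon^{-2}\log N)$.

## 1 Introduction

A network operator watching a stream of traffic counts often cares about groups of addresses, such as a subnet or a customer. If $w$ is the difference between today's counts and yesterday's, the *energy* $e(G)=\sum_{i\in G}w_i^2$ says how much of the change occurred in the group $G$. If $w$ holds wavelet coefficients, group energies say where the large ones lie. In either case $w$ is too large to store, and the group of interest is named only after the stream has passed.

Two extreme cases are classical. The AMS sketch [1] handles the case of a single group, and Count-Sketch [8] handles the case where every group is one coordinate. Both estimate the norm $\sqrt{e(G)}$ within $\epsilon\|w\|$ using $O(\epsilon^{-2}\log\frac1\delta)$ counters.

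To track wavelet coefficients, Cormode, Garofalakis and Sacharidis [10] introduced the *Group-Count Sketch (GCS)*, which handles any partition. It spends $O(\epsilon^{-3}\log\frac1\delta)$ counters on the weaker guarantee $e(G)\pm\epsilon\|w\|^2$, and their search structure keeps one GCS per level of a tree. This raises two questions. Are groups inherently more expensive than both extremes? And does a hierarchy cost as much as its levels do separately?

**Our Contributions.** We answer both questions for linear sketches and a general *error profile* $\Delta$ (Definition 1). The answers are governed by
$$I(\Delta)=\int_0^1\frac{dx}{\Delta(x)^2}\qquad\text{and}\qquad S(\Delta)=\sup_{0\le x\le1}\frac{x}{\Delta(x)^2}.$$

- **One partition.** $O(I\log\frac1\delta)$ counters suffice (Theorem 2). This is optimal when there are at least $1/\Delta(0)$ groups of equal size at least $16S\ln\frac1\delta$ (Theorem 4).
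- **All dyadic ranges.** $O(S\log N\log\frac1\delta)$ counters suffice, given fully random hash functions (Theorem 3). This is optimal when $N\ge(16S\ln\frac1\delta)^4$ (Theorem 5).

Under these conditions, and for $\epsilon\le1/300$ and $\delta\le1/16$, three natural guarantees have the following optimal sizes, each to be multiplied by $\Theta(\log\frac1\delta)$.

| Guarantee | One partition | All dyadic ranges |
|---|---|---|
| energy within $\epsilon\lVert w\rVert^2$ | $\epsilon^{-2}$ | $\epsilon^{-2}\log N$ |
| energy within $\epsilon\max\{e(G),\phi\lVert w\rVert^2\}$ | $\epsilon^{-2}\phi^{-1}$ | $\epsilon^{-2}\phi^{-1}\log N$ |
| norm within $\epsilon\lVert w\rVert$ | $\epsilon^{-2}\log\frac1\epsilon$ | $\epsilon^{-2}\log N$ |

For a partition, the first line saves a factor $1/\epsilon$ over the GCS with the same asymptotic update and query times. The main later alternative, $L_2$ sampling, meets the first and third guarantees with roughly $\epsilon^{-2}\log^2N$ counters (Section 6).

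The third line answers the two questions. Groups cost a factor $\log\frac1\epsilon$ more than either extreme, but a hierarchy does not pay this factor at each level.

## 2 Preliminaries

### 2.1 Streams and Linear Sketches

Each stream update adds a positive or negative amount to one entry of $w\in\mathbb R^N$. We write $F=\|w\|^2$ and assume $F>0$. A *linear sketch with $m$ counters* maintains $Aw$ for a random real $m\times N$ matrix $A$ chosen independently of $w$. Its decoder sees the query, $Aw$, and all random choices. Running times count arithmetic operations and hash evaluations.

Throughout, $0<\delta\le1/16$ and $t=\ln(1/\delta)$. If an estimate meets an error bound with probability $0.9$, the median of $O(t)$ independent copies meets it with probability $1-\delta$.

### 2.2 Count-Sketch Basics

A *row of width $c$* for a vector $v$ uses a pairwise independent hash $\pi$ into $[c]$ and, independently, four-wise independent signs $\sigma$. Counter $r$ holds $\sum_{\pi(q)=r}\sigma_qv_q$. The *reading* $\hat v_p$ is $\sigma_p$ times counter $\pi(p)$. The next two facts are standard.

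**Lemma 1.** *Let $Q=\|v\|^2$. The error $\eta=\hat v-v$ has mean zero, $\mathbb E\eta_p^2\le Q/c$, and $\operatorname{Cov}(\eta)\preceq(2Q/c)\,\mathrm{Id}$.*

*Proof.* We have $\eta_p=\sum_{q\ne p}\mathbf 1[\pi(q)=\pi(p)]\sigma_p\sigma_qv_q$. Hence $\mathbb E\eta_p=0$, $\mathbb E\eta_p^2=(Q-v_p^2)/c$, and $\mathbb E\eta_p\eta_q=v_pv_q/c$ for $p\neq q$. So $\operatorname{Cov}(\eta)\preceq(Q\,\mathrm{Id}+vv^T)/c$. ∎

**Lemma 2.** *Let $V\in\mathbb R^K$. Let $\eta,\eta'$ be independent, with mean zero and covariance at most $s\,\mathrm{Id}$. Then*
$$\mathbb E\big(\langle V+\eta,V+\eta'\rangle-\|V\|^2\big)^2\le2s\|V\|^2+Ks^2.$$

*Proof.* The terms $\langle V,\eta\rangle$, $\langle V,\eta'\rangle$ and $\langle\eta,\eta'\rangle$ are centered and uncorrelated. The first two have variance at most $s\|V\|^2$. The third has variance $\operatorname{tr}(\operatorname{Cov}\eta\,\operatorname{Cov}\eta')\le Ks^2$. ∎

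## 3 Problem Formulation and Overview of Approach

**Definition 1.** An *error profile* is a nondecreasing function $\Delta:[0,1]\to(0,1/100]$ with $\Delta(x)\le\max\{\Delta(0),x/100\}$. A sketch is *$(\Delta,\delta)$-accurate* on a family of sets if, for each $w$ and each $G$ in the family, its estimate $\hat e$ satisfies
$$\Pr\big[\,|\hat e-e(G)|>\Delta(e(G)/F)\,F\,\big]\le\delta.$$

The growth condition says that, above an additive floor, we demand at least a small constant relative error. Some such condition is needed, since the answer $0$ always has error $xF$.

The three lines of the table correspond to the profiles $\epsilon$, $\epsilon\max\{x,\phi\}$ (for $0<\phi\le1$) and $\epsilon\max\{\sqrt x,100\epsilon\}$. The last has $S=\epsilon^{-2}$ and $I=\epsilon^{-2}(1+2\ln\frac1{100\epsilon})$. It is equivalent to norm estimation up to a constant factor in $\epsilon$. Squaring a norm estimate with error $\epsilon\|w\|/3$ meets the profile. Conversely, if $\hat e$ meets the profile, then $\sqrt{\max\{\hat e,0\}}$ has error at most $10\epsilon\|w\|$.

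We discretize profiles as follows. Let $x_j=2^{-j}$, and let $J\ge0$ be the largest integer with $x_J\ge100\Delta(0)$. For $0\le j\le J$ we have $\Delta(x_j)\le x_j/100$, and we put $\kappa_j=x_j/\Delta(x_j)^2$.

**Lemma 3.** *We have $\Delta(x_J)\le2\Delta(0)$ and $\kappa_J\ge10^4\,2^J\ge50/\Delta(0)$. Moreover,*
$$I/5\le\sum_j\kappa_j\le2I\qquad\text{and}\qquad S/4\le\max_j\kappa_j\le S.$$

*Proof.* The first claims follow from $100\Delta(x_J)\le x_J<200\Delta(0)$. By monotonicity, the integral of $\Delta^{-2}$ is at least $\kappa_j/2$ on $[x_j/2,x_j]$, at most $\kappa_j$ on $[x_j,2x_j]$ for $j\ge1$, and at most $4\kappa_J$ on $[0,x_J]$. On the last two kinds of interval, $x/\Delta(x)^2$ is at most $2\kappa_j$ and $4\kappa_J$ respectively. ∎

**Our Approach.** There are three ideas.

– *Serving one scale.* The GCS squares its counters, so colliding groups bias its estimate. We compress each group to a short vector and multiply two independent readings of it, which removes the bias. Groups with energy about $x_jF$ then cost $O(\kappa_j)$ counters.

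– *Why the scales of a partition add.* A direction of the sketch that amplifies a group by a factor $\mu$ carries information proportional to $\mu^2/(1+x\mu)^2$ about the group's energy near $x$. The integral of this over $x\ge0$ is $\mu$. For an average group, the factors $\mu$ sum to the number of counters.

– *Why a hierarchy is cheaper.* A heavy dyadic range can be cut into light pieces and estimated from the counters of lower levels. The difficulty is to find the pieces when each node's reading is wrong with constant probability.

## 4 Our Solution: The Folded Sketch and the Tree Sketch

**The Folded Sketch.** Fix a partition. As in the GCS, a pairwise independent hash $h$ sends groups to $b$ buckets, a pairwise independent hash $f$ sends items to $[c]$, and items have four-wise independent signs $\xi_i$. The *fold* of a group $G$ is the vector in $\mathbb R^c$ with entries
$$v_{G,r}=\sum_{i\in G,\ f(i)=r}\xi_iw_i.$$
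Each bucket keeps two independent rows of width $c$ for the concatenated folds of its groups, whose coordinates are the pairs $(G,r)$. Different buckets may share the rows' hash functions. An update changes two counters. The estimate of $e(G)$ is $\sum_r\hat v_{G,r}\hat v'_{G,r}$, with one factor read from each row.

Let $T_k\le F$ be the energy outside the $k$ most energetic groups.

**Theorem 1.** *For any partition, integer $k\ge1$ and $\gamma\in(0,1]$, a linear sketch with $O(k\gamma^{-2}t)$ counters estimates $e(G)$ within $\gamma(e(G)+T_k/k)$ with probability $1-\delta$. The update time is $O(t)$ and the query time is $O(\gamma^{-2}t)$.*

*Proof.* Take $b=50k$. Let $U=e(G)+T_k/k$, let $V$ be the fold of $G$, and let $Q$ be the total squared norm of the folds in its bucket. Expose $h$, then $f$ and $\xi$, then the rows. Each step below adds at most $1/50$ to the failure probability.

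1. By a union bound, none of the top $k$ groups, other than $G$, shares the bucket of $G$.
2. By Markov's inequality, the remaining groups add at most $50T_k/b$ to its energy. So the bucket has energy at most $U$.
3. Since $Q$ has mean equal to the bucket's energy, $Q\le50U$.
4. The difference $\|V\|^2-e(G)$ is the sum of $\mathbf 1[f(i)=f(i')]\xi_i\xi_{i'}w_iw_{i'}$ over $i\ne i'$ in $G$. Its second moment is at most $2e(G)^2/c$, so its absolute value is at most $10U/\sqrt c$.
5. By Lemmas 1 and 2, with $K=c$ and $s=2Q/c$, the estimate differs from $\|V\|^2$ with second moment at most $8Q^2/c$. So it differs by at most $20Q/\sqrt c$.

With probability $0.9$ the error is therefore at most $1010U/\sqrt c$. Take $c=\lceil(1010/\gamma)^2\rceil$ and the median of $O(t)$ copies. ∎

With $k=1$ and $\gamma=\epsilon/2$, this gives the GCS guarantee in $O(\epsilon^{-2}t)$ counters.

**Theorem 2.** *For every partition and error profile, there is a $(\Delta,\delta)$-accurate linear sketch with $O(I(\Delta)\,t)$ counters and update time $O(t\log\frac1{\Delta(0)})$.*

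*Proof.* We keep independent instances of Theorem 1, each with failure probability $\delta/3$:

- one for the one-group partition, giving $\hat F=(1\pm0.1)F$;
- a pilot with $k=2^J$ and $\gamma=0.1$;
- for each $j\le J$, one with $k=2^j$ and $\gamma_j=\Delta(x_j)/(12x_j)$.

By Lemma 3 their total size is $O(t\sum_j\kappa_j)=O(It)$.

Let $x=e(G)/F$, and let $\hat x$ be the pilot's estimate divided by $\hat F$. We answer from instance $j$, where $j\le J$ is least with $x_j\le\hat x/2$, or $j=J$ if there is no such index. This choice is independent of instance $j$.

Suppose the first two estimates succeed. If $x_j\le\hat x/2$, then $1.8x_j\le1.1x+0.1x_j$, so $x_j\le x$. Otherwise $j=J$. In both cases $\Delta(x_j)\le2\Delta(x)$.

Also $x\le5x_j$. This is trivial for $j=0$. For $j>0$ we have $\hat x<4x_j$, so $0.9x-0.1x_j\le4.4x_j$. The error is thus at most $\gamma_j(x+x_j)F\le\Delta(x_j)F/2\le\Delta(x)F$. ∎

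**The Tree Sketch.** Now let $N=2^D$, and identify the dyadic ranges with the nodes of the complete binary tree. For the rest of this section all random choices are fully independent, and we do not charge for storing them.

Give the items independent symmetric *multipliers* $\xi_i\in\mathbb R^R$ with $\mathbb E\|\xi_i\|^2=1$. For a set $X$ put $v_X=\sum_{i\in X}\xi_iw_i$. Let $Q_l$ be the sum of $\|v_u\|^2$ over the nodes $u$ of depth $l$.

A *tree row of width $m$* consists of an independent row of width $m$ at each depth $l$, sketching the values $v_u$ of that depth with counters in $\mathbb R^R$. Given $\xi$, the errors $\eta_u=\hat v_u-v_u$ are centered and independent across depths. By Lemma 1, $\mathbb E\|\eta_u\|^2\le Q_l/m$ at depth $l$.

**Lemma 4.** *$\mathbb EQ_l=F$ for all $l$, and $\Pr[\max_lQ_l>100F]\le0.01$.*

*Proof.* Give every node an independent random sign, and multiply $\xi_i$ by the signs of all nodes containing $i$. This does not change the law of $\xi$. Reveal the original multipliers, then the signs one depth at a time from the leaves upward. The quantity $Q_l$ is determined once the signs at depths greater than $l$ are known. The difference $Q_l-Q_{l+1}$ is twice a sum of inner products between siblings at depth $l+1$, so it has mean zero over their signs. Hence $Q_D,\dots,Q_0$ is a nonnegative martingale of mean $F$, and Doob's maximal inequality applies. ∎

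**Pieces and Cuts.** A *piece* is either a node $a$ or a set $a\setminus z$, where $z$ is a proper descendant of $a$. We call $a$ its *top* and $z$ its *hole*. Its reading is $\hat v_a$ or $\hat v_a-\hat v_z$, so it involves at most two errors however deep the hole lies. For a piece $P$ and a node $u\subseteq a$, the set $P\cap u$ is a piece with top $u$, or is empty and has reading $0$.

We *cut* $P$ at a node $u\subseteq a$ that meets $P$ as follows, discarding empty sets.

- If $P$ has no hole, or its hole lies inside $u$, replace $P$ by $a\setminus u$ and the intersections of $P$ with the two children of $u$. If $u$ is a leaf, use $a\setminus u$ and $u$.
- Otherwise, first cut at the least common ancestor of $u$ and $z$. The new piece containing $u$ has no hole, and we cut it at $u$.

A cut produces at most five pieces. Each is disjoint from $u$, or lies in a child of $u$, or is a single item.

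To choose $u$, we use two tree rows with common multipliers $\xi_i\sim\mathcal N(0,\mathrm{Id}/R)$ and independent hashes. In each tree row, a node $u\subseteq a$ scores $+1$ if $\|\hat v_{P\cap u}\|\ge0.8\|\hat v_P\|$, and $-1$ otherwise. The score of a path is the sum over its nodes. Let $\ell=\lceil\log_2D\rceil+1$.

SPLIT$(P,\theta)$.

1. If $P$ is a single item, or $\|\hat v_P\|^2<\theta/2$ in the first tree row, stop.
2. Walk from $a$ down to a leaf. At each step, move to the child that starts the highest-scoring downward path of between $1$ and $\ell$ nodes, using the first tree row.
3. Let $u$ be the last node of the highest-scoring nonempty prefix of this walk, using the second tree row. Cut $P$ at $u$ if $u$ meets $P$.

Ties are broken arbitrarily. For constant $R$, the procedure takes $O(D2^\ell)=O(D^2)$ time.

**Lemma 5.** *There are absolute constants $R$ and $C$ with the following property. Suppose $P$ has more than one item, $e(P)\ge\theta>0$, and the width is at least $CF/\theta$. Then, with probability at least $1/2$, SPLIT cuts $P$ into pieces that are single items or have energy below $0.8\,e(P)$.*

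*Proof.* Rescale so that $e(P)=1$. Call a node $u\subseteq a$ *heavy* if $e(P\cap u)\ge0.8$, and *light* if $e(P\cap u)\le0.5$. The heavy nodes form a path $a=u_0,\dots,u_s$. It suffices to show that the chosen node is not light and has no heavy child.

*The multipliers.* List the items of $P$ from left to right. The partial sums of $\xi_iw_i$ have the law of $W/\sqrt R$ at the cumulative energies, where $W$ is a standard Brownian motion in $\mathbb R^R$. Each $P\cap u$ is consecutive in the list, so $v_{P\cap u}$ is an increment of this process.

Averages of i.i.d. random elements of a separable Banach space with integrable norm converge almost surely to their mean [14, Chapter 7]. Apply this in $C([0,1]^2)$ to the functions $(\tau,\tau')\mapsto(W_r(\tau)-W_r(\tau'))^2$ given by the coordinates of $W$. We obtain an absolute constant $R$ such that, with probability $0.99$,
$$\sup_{\tau,\tau'\in[0,1]}\Big|\tfrac1R\|W(\tau)-W(\tau')\|^2-|\tau-\tau'|\Big|\le10^{-4}.$$
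Then $\|v_{P\cap u}\|$ is within $0.01$ of $\sqrt{e(P\cap u)}$ for every $u$. Fix multipliers for which this holds and $\max_lQ_l\le100F$. By Lemma 4, this excludes probability at most $0.02$.

*The hashes.* Call $u$ *noisy* in a tree row if $\|\eta_u\|>0.01$. By Markov's inequality this has probability at most $p=10^6/C$. Choose $C$ so that $p=200^{-4}$.

Let $X$ be a fixed set of nodes with at most two at each depth. A subset containing at least half of $X$ meets at least $|X|/4$ depths, so independence across depths gives
$$\Pr[\text{at least half of }X\text{ is noisy}]\le2^{|X|}p^{|X|/4}=100^{-|X|}.\tag{1}$$

Except with probability $4p$, neither the top nor the hole is noisy in either tree row. The thresholds $0.8\|\hat v_P\|$ then lie in $[0.776,0.824]$. For a node that is not noisy, $\|\hat v_{P\cap u}\|$ is within $0.03$ of $\sqrt{e(P\cap u)}$. Since $\sqrt{0.8}-0.03>0.824$ and $\sqrt{0.5}+0.03<0.776$, such a node scores $+1$ if heavy and $-1$ if light.

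*Step 2.* Suppose the walk first leaves the heavy path at $u_i$, with $i<s$. Put $d=\min\{s-i,\ell\}$. Some path of $k\ge1$ light nodes, starting at the wrong child, scores at least as much as $u_{i+1},\dots,u_{i+d}$. So at least half of these $k+d$ nodes are noisy. There are at most $2^{k-1}$ such paths. By (1), the total probability is at most
$$\sum_{i<s}\sum_{k\ge1}2^{k-1}100^{-k-\min\{s-i,\ell\}}\le\frac1{98}\Big(\frac1{99}+D\,100^{-\ell}\Big)<0.01.$$

*Step 3.* Now fix the first tree row, and with it a walk $u_0,u_1,\dots$ that extends the heavy path. Let $u_{s'}$ be its last node that is not light, so $s'\ge s$. If the chosen prefix ends at $u_i$ with $i<s$, at least half of $u_{i+1},\dots,u_s$ are noisy in the second tree row. If $i>s'$, the same holds for $u_{s'+1},\dots,u_i$. By (1), these events have total probability at most $2/99$. Otherwise $s\le i\le s'$, so $u_i$ is not light and has no heavy child.

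The failure probabilities sum to less than $1/2$. ∎

**Theorem 3.** *Assume free, fully independent randomness. For every integer $m\ge2$ there is a linear sketch with $O(mt\log N)$ counters that, for any union $G$ of $K_0$ disjoint dyadic ranges, estimates $e(G)$ within*
$$\sqrt{e(G)F/m}+\sqrt{K_0}\,F/m$$
*with probability $1-\delta$. The update time is $O(t\log m\log N)$ and the query time is $O(t(m+K_0\log m)\log^2N)$. In particular, $O(S(\Delta)\,t\log N)$ counters give $(\Delta,\delta)$-accuracy on all dyadic ranges.*

*Proof.* We obtain a constant multiple of the stated error with probability $0.9$. Rescaling $m$ and taking medians then gives the claim. Let $L$ be least with $0.95^L\le1/m$. The sketch has these independent parts:

- $O(1)$ counters giving $\hat F\in[F,2F]$ with probability $0.99$;
- for each $j=1,\dots,L$, a pair of Gaussian tree rows as in SPLIT, of width $m_j=\lceil C\,0.95^{-j}(L-j+1)^2\rceil$;
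- a final pair of tree rows of width $m$, with common multipliers $\xi_i=\pm1$ and independent hashes.

Since $\sum_jm_j=O(m)$ and $L=O(\log m)$, the size and update time follow.

Condition on a correct value of $\hat F$, and put $e=e(G)$ and $\theta_j=0.95^j\hat F$. The decoder starts with the $K_0$ given ranges as pieces. In round $j$ it applies SPLIT$(P,\theta_j)$, using pair $j$, to each piece present at the start of the round. These pieces are independent of pair $j$. After round $j$, let $K_j$ be the number of pieces, and let $\Phi_j$ be the sum of $e(P)^2$ over pieces with more than one item.

*The pieces become light.* A cut never increases $\Phi$. By Lemma 5, a piece with $e(P)\ge\theta_j$ contributes at most $0.9e(P)^2$ in expectation after the round. Any other piece contributes at most $e(P)^2\le0.9e(P)^2+0.1\theta_je(P)$. Hence
$$\mathbb E\Phi_j\le0.9\,\mathbb E\Phi_{j-1}+0.1\,\theta_je.$$
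Since $\Phi_0\le\theta_0e$ and $1.8/0.95+0.1<2$, induction gives $\mathbb E\Phi_j\le2\theta_je$. Thus $\mathbb E\Phi_L=O(eF/m)$.

*The pieces remain few.* In round $j$ we have $\mathbb E\|\hat v_P\|^2\le e(P)+2F/m_j$. So $P$ passes Step 1 with probability at most $2e(P)/\theta_j+4/(C(L-j+1)^2)$. A cut adds at most four pieces, whence
$$\mathbb EK_j\le\Big(1+\frac{16}{C(L-j+1)^2}\Big)\mathbb EK_{j-1}+\frac{8e}{\theta_j}.$$
The bracketed factors have bounded product, and $1/\theta_j$ grows geometrically. So $\mathbb EK_j=O(K_0+e/\theta_j)$, and in particular $\mathbb EK_L=O(K_0+em/F)$.

The expected number of calls to SPLIT is therefore $O(K_0\log m+m)$. We abort a run that exceeds $100$ times this bound, which gives the query time.

*The estimate.* Output $\sum_P\hat v_P\hat v'_P$, read from the final pair. Let $V=(v_P)_P$. The pieces are disjoint, and $v_P^2=e(P)$ exactly for a single item. So, given the pieces, $\|V\|^2$ has mean $e$ and variance at most $2\Phi_L$.

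Now fix the final multipliers with $\max_lQ_l\le100F$. By Lemma 1, the vector $\eta$ of node errors in either tree row has covariance at most $(200F/m)\,\mathrm{Id}$. The piece errors are $B\eta$, where $B$ has at most two nonzero entries, each $\pm1$, in each row.

Each column of $B$ has at most three nonzero entries. Indeed, a piece whose top is an internal node contains a whole child of that node, so a node is the top of at most two pieces. A piece contains the sibling of its hole, so a node is the hole of at most one. Hence the operator norm satisfies $\|B\|^2\le6$, and Lemma 2 applies with $s=1200F/m$.

Apply Markov's inequality to $\Phi_L$, $K_L$, $\|V\|^2$ and the two squared deviations, each with failure probability $0.01$. Together with $\hat F$, the time limit and Lemma 4, the failure probability is at most $0.08$. On success the squared error is
$$O\big(\Phi_L+s\|V\|^2+K_Ls^2\big)=O\big(eF/m+K_0F^2/m^2\big).$$

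For the last claim of the theorem take $K_0=1$ and $m=\lceil4S\rceil$. Then $\sqrt{x/m}\le\Delta(x)/2$ by the definition of $S$, and $1/m\le\Delta(0)/2$ by Lemma 3. ∎

## 5 Matching Lower Bounds

Consider any linear sketch with $m$ counters. We may assume that $m\le N$ and that $A$ has orthonormal rows, by passing to an orthonormal basis of a space of dimension $\min\{m,N\}$ containing its rows. For a set $G$, let $A_G$ consist of the corresponding columns, and put
$$M_G=\frac N{|G|}A_GA_G^T\succeq0.$$

The Bhattacharyya distance between centered Gaussians with densities $p,p'$ and covariances $\Sigma,\Sigma'$ is
$$\beta(\Sigma,\Sigma')=-\ln\int\sqrt{pp'}=\tfrac12\ln\det\tfrac{\Sigma+\Sigma'}2-\tfrac14\ln\det\Sigma-\tfrac14\ln\det\Sigma'\ \ge0.$$
By Le Cam's inequality [18], the two error probabilities of any test between them sum to at least $\frac12\exp(-2\beta)$.

**Lemma 6.** *Fix $j\le J$, and write $x=x_j$ and $d=\Delta(x)$. Let $G_0,G_1$ be disjoint sets of size $g\ge16St$, with $n=N/g\ge1/\Delta(0)$. For $\alpha\in[0,x/4]^2$ put*
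$$\Sigma_\alpha=\mathrm{Id}+\alpha_0M_{G_0}+\alpha_1M_{G_1}.$$
*If the sketch is $(\Delta,\delta)$-accurate on $G_0$, and $\alpha,\alpha'\in[0,x/4]^2$ satisfy $|\alpha_0-\alpha'_0|\ge5d$, then $\mathbb E_A\,\beta(\Sigma_\alpha,\Sigma_{\alpha'})\ge t/8$.*

*Proof.* Draw $w$ with independent centered Gaussian entries, of variance $2(1+n\alpha_i)/N$ on $G_i$ and $2/N$ elsewhere. Given $A$, the vector $\sqrt{N/2}\,Aw$ is Gaussian with covariance $\Sigma_\alpha$. Also $\mathbb EF\in[2,3]$ and $\mathbb E\,e(G_0)=2\alpha_0+2/n\le3x/4$.

The energies of $G_0$, of $G_1$ and of the remaining coordinates are scaled chi-square variables, each with at least $g$ degrees of freedom. Use the bound $\Pr[|\chi_k^2/k-1|\ge\tau]\le2\exp(-k\tau^2/8)$ with $\tau=d/x\le1/100$. Since $g\tau^2\ge16t$, all three energies are within relative error $\tau$ of their means, except with probability $6\delta^2\le\delta$.

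On that event, $1\le F\le4$, $e(G_0)\le x$, and $e(G_0)$ is within $3d/4$ of its mean. The permitted error is then at most $4d$. So with probability $1-2\delta$, the estimate is at distance less than $5d$ from $2\alpha_0+2/n$.

The same holds for $\alpha'$, and the two centers are at least $10d$ apart. Thresholding the estimate is therefore a test whose error probabilities sum to at most $4\delta$. Le Cam's inequality, applied for each $A$, gives $\mathbb E\exp(-2\beta)\le8\delta$. By Jensen's inequality, $2\,\mathbb E\beta\ge\ln\frac1{8\delta}\ge t/4$. ∎

**Theorem 4.** *Suppose a partition has $n\ge1/\Delta(0)$ groups, all of size $g\ge16S(\Delta)t$. Every linear sketch that is $(\Delta,\delta)$-accurate on it has at least $I(\Delta)\,t/2000$ counters.*

*Proof.* Fix a group $G=G_0$, and let $G_1$ be any other group. At scale $j$ apply Lemma 6 with $\alpha=(x_j/8,0)$ and $\alpha'=(x_j/8+5\Delta(x_j),0)$. Call the resulting distance $\beta_j$.

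Both covariances are diagonal in an eigenbasis of $M_G$. An eigenvalue $\mu$ gives variances $a=1+x_j\mu/8$ and $a'=a+5\Delta(x_j)\mu$. Its contribution to $\beta_j$ is
$$\frac14\ln\Big(1+\frac{(a'-a)^2}{4aa'}\Big)\le\frac{(a'-a)^2}{16a^2}.$$
Writing $z_j=x_j\mu/8$ and summing over eigenvalues with multiplicity, we get
$$\sum_j\kappa_j\beta_j\le\frac{25}2\sum_\mu\mu\sum_j\frac{z_j}{(1+z_j)^2}\le50\operatorname{tr}M_G.$$
The last step holds because, for $\mu>0$, the $z_j$ form a geometric sequence of ratio $1/2$, so $\sum_j\min\{z_j,1/z_j\}\le4$.

The average of $\operatorname{tr}M_G$ over the groups is $\operatorname{tr}AA^T=m$. Averaging over $A$ and $G$ gives $\frac t8\sum_j\kappa_j\le50m$, and Lemma 3 completes the proof. ∎

For a hierarchy, the resource shared among the levels is a log-determinant.

**Theorem 5.** *Let $N=2^D$, and let $\Lambda$ be a set of depths $l$ satisfying $1/\Delta(0)\le2^l\le N/(16S(\Delta)t)$. Every linear sketch that is $(\Delta,\delta)$-accurate on the dyadic ranges at these depths has at least $|\Lambda|\,S(\Delta)\,t/1600$ counters. In particular, if $N\ge(16S(\Delta)t)^4$, accuracy on all dyadic ranges requires $\Omega(S(\Delta)\,t\log N)$ counters.*

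*Proof.* Choose $j$ maximizing $\kappa_j$, and write $x=x_j$ and $d=\Delta(x)$. For a node $u$ put
$$\Psi(u)=\ln\det\big(\mathrm{Id}+\tfrac x4M_u\big)\ge0.$$
Let $\psi_l$ be the average of $\Psi$ over $A$ and the nodes of depth $l$. At the root $M_u=\mathrm{Id}$, so $\psi_0\le mx/4$.

Let $u$ have children $G_0$ and $G_1$, so that $M_u=(M_{G_0}+M_{G_1})/2$. Put $\bar\Sigma=\mathrm{Id}+\frac x4M_u$ and $H=M_{G_0}-M_{G_1}$. For $0\le y\le x/8$, both matrices $\bar\Sigma\pm yH$ are positive definite, and
$$b(y):=\beta(\bar\Sigma+yH,\bar\Sigma-yH)=-\tfrac14\sum_\lambda\ln(1-y^2\lambda^2),$$
where $\lambda$ ranges over the eigenvalues of $\bar\Sigma^{-1/2}H\bar\Sigma^{-1/2}$. This is a convex function of $y^2$ that vanishes at $0$. Hence $b(y)\le(8y/x)^2\,b(x/8)$.

At $y=x/8$ the two covariances are $\mathrm{Id}+\frac x4M_{G_0}$ and $\mathrm{Id}+\frac x4M_{G_1}$. Therefore
$$b(x/8)=\tfrac12\Psi(u)-\tfrac14\Psi(G_0)-\tfrac14\Psi(G_1).$$
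Since $b\ge0$, the sequence $\psi_l$ is nonincreasing.

If the children have depth $l\in\Lambda$, apply Lemma 6 with $\alpha=(x/8+y,\,x/8-y)$ and $\alpha'=(x/8-y,\,x/8+y)$, where $y=5d/2\le x/40$. Averaging over $u$ gives
$$\frac t8\le\frac{200d^2}{x^2}(\psi_{l-1}-\psi_l).$$
The drops sum to at most $\psi_0\le mx/4$. So $m\ge|\Lambda|\,t\,\kappa_j/400\ge|\Lambda|\,St/1600$.

Finally, $1/\Delta(0)\le S$ by Lemma 3. So if $N\ge(16St)^4$, every depth in $[D/4,3D/4]$ qualifies. ∎

**Corollary 1.** *Let $\epsilon\le1/100$, and let $N\ge(16t/\epsilon^2)^4$ be a power of two. For energy estimates within $\epsilon F$, the optimal size of a linear sketch is:*

1. *$\Theta(\epsilon^{-2}t\log_rN)$ for the ranges of the degree-$r$ search tree of [10], when $r$ is a power of two with $2\le r\le\sqrt N$;*
2. *$\Theta(\epsilon^{-2}t\log N)$ for all intervals, when $\epsilon\le1/\sqrt{\log_2N}$ and randomness is free.*

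*Proof.* Both lower bounds follow from Theorem 5. In the first, $\Lambda$ consists of the depths in $[D/4,3D/4]$ that the search tree uses. The first upper bound applies Theorem 1 at each level. The second applies Theorem 3 with $K_0\le2\log_2N$ and $m=\lceil4/\epsilon^2\rceil$. ∎

## 6 Related Work

The closest work is the GCS [10], from which we take the problem, the hashing of groups to buckets, and the hierarchy of ranges. Andoni, Do Ba and Indyk [2] studied the related problem of block heavy hitters. Building on their method, Price [15, Lemma 4.3] selects $k$ blocks with $(1+\epsilon)$-optimal residual using $O(k\epsilon^{-5}\log N)$ measurements. These works already reduce the dimension of each block before hashing. Our fold is the second-moment sketch of [8, 17], and multiplying independent estimates to remove bias is a standard device.

A different route uses random rescaling and $L_2$ sampling [3, 9, 13, 19]. Braverman, Krauthgamer and Yang [7] estimate the norm of an arbitrary subset within $\epsilon\|w\|$, in space polylogarithmic in $N$ for fixed $\epsilon$. Counting how many of $O(\epsilon^{-2})$ independent samples fall in the subset gives the same guarantee, at roughly $\log^2N$ words per sample [13, 19]. Sampling therefore already attains the exponent $2$ up to logarithmic factors, and it serves more queries than we do. Our contribution is the exact order for partitions and dyadic ranges, for every error profile.

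Gaussian inputs and orthonormal rows are established tools in sketching lower bounds [4, 12, 16]. In particular, Ganguly and Woodruff [12] prove that $\Omega(\epsilon^{-2}\log\frac1\delta)$ measurements are needed for the norm of the whole vector. Theorems 4 and 5 show how such costs accumulate over energy scales and over depths. We know of no earlier separation between group norms and the two extreme cases.

Several ingredients of Theorem 3 have precedents. Cells with one hole appear in balanced box-decomposition trees [5]. Gaussian processes were used to control a sketch uniformly over a stream in [6]. Our walk is in the spirit of searching with unreliable comparisons [11].

## 7 Conclusions

In the parameter ranges of Theorems 4 and 5, the cost of a linear sketch for group energies is an integral of the error profile for one partition, and a supremum per level for the dyadic hierarchy. For the guarantee of the GCS both quantities equal $\epsilon^{-2}$. For the guarantee of Count-Sketch they differ by a factor $\Theta(\log\frac1\epsilon)$.

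The lower bounds count real linear measurements for energy queries. They are not bit lower bounds for arbitrary streaming algorithms, and they do not apply to methods that recover wavelet coefficients without answering such queries. We have not optimized constants or run experiments. Two questions remain: whether limited independence suffices for the tree sketch, and whether the factor $\log\frac1{\Delta(0)}$ in the update time of Theorem 2 is necessary at optimal space.
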